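# Error Rates of Sequential Subset Selection in Linear Regression with Student's *t*-distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Määttä and Roos (2016) replaced the Gaussian density in the Predictive Least Squares (PLS) criterion by a Student's $t$-density with a fixed scale $\lambda$. They reported that this hybrid is asymptotically equivalent to PLS for every $\lambda$. We ask how often each criterion selects the wrong subset, and answer the question for Gaussian covariates and Gaussian noise of variance $\sigma^2$. When some covariates are relevant and others are not, the error probability of PLS decays only as a power of $\log n$, and we find the power and the constant. The error probability of the hybrid is $n^{-\min(1,\sigma^2/\lambda^2)/2+o(1)}$, so it has the exponent of BIC if and only if $\lambda\le\sigma$. When all covariates are relevant, the error probability is polynomially small for PLS and exponentially small for the hybrid. We give the exponent in closed form. It has three regimes in $\lambda$ and is always smaller than that of BIC.

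## Introduction

Sequential, or *prequential*, model selection (Dawid 1984) scores a model by how well it predicts each observation from the preceding ones. The earliest predictions rest on very little data, yet their errors stay in the score forever. Consistency theorems disregard any fixed number of terms. In this article we show that these terms can determine the probability of a wrong selection.

We consider the linear model
$$y_t=\boldsymbol z_t\boldsymbol\beta+\varepsilon_t,\qquad \boldsymbol z_t=(1,\boldsymbol x_t)\in\mathbb R^q,\quad q\ge2. \tag{1}$$
The rows $\boldsymbol x_t$ are i.i.d. Gaussian with an arbitrary mean and a positive definite covariance matrix. The $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design. The candidates are all subsets $\gamma\subseteq\{1,\dots,q\}$ that contain the intercept. The *true* subset is $\gamma^*=\{1\}\cup\{j:\beta_j\ne0\}$, and $k=|\gamma^*|$. For a criterion $\mathrm C$, let $\mathrm{Err}_n(\mathrm C)$ be the probability that $\gamma^*$ is not its unique minimizer at sample size $n$. All parameters are fixed as $n\to\infty$.

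Let $\widehat{\boldsymbol\beta}^{(\gamma)}_t$ be the least squares estimate from the first $t$ samples and the columns $\gamma$, and let $e_{t,\gamma}=y_t-\boldsymbol z_t\widehat{\boldsymbol\beta}^{(\gamma)}_{t-1}$. For a starting index $m\ge q$, the PLS criterion of Rissanen (1986) is
$$\mathrm{PLS}(\gamma):=\sum_{t=m+1}^n e_{t,\gamma}^2. \tag{2}$$
Määttä and Roos (2016) combined it with the $t$-density that appears in the Sequentially Normalized Least Squares (SNLS) criterion of Rissanen, Roos, and Myllymäki (2010). The density has $\nu_t=t-m-1$ degrees of freedom at time $t$. Up to a term depending only on $n$ and $m$, their criterion is
$$\mathrm{Hybrid}_\lambda(\gamma):=\frac{n-m-1}{2}\log\lambda^2+\sum_{t=m+2}^n\frac{\nu_t+1}{2}\log\left(1+\frac{e_{t,\gamma}^2}{\lambda^2\nu_t}\right). \tag{3}$$

Wei (1992) decomposed PLS into a fit term and a penalty. He proved its strong consistency and its asymptotic equivalence to BIC (Schwarz 1978). Speed and Yu (1993) gave upper bounds on its overfitting and underfitting probabilities for deterministic designs. Ing (2007) studied a version for autoregressions in which the starting index grows. Määttä, Schmidt, and Roos (2016) proved consistency of SNLS. Error exponents of likelihood-based order estimators have been studied by Chambaz (2006) and by Boucheron and Gassiat (2006), among others.

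The theory of Määttä and Roos (2016) concerns bounded deterministic designs and does not separate (2) from (3). Their simulations, which use Gaussian rows with an intercept as in (1), do separate them. We know of no earlier error rate for the hybrid, and of no sharp rate for PLS under a random design.

We first find the error probability of PLS, and then that of the hybrid with a fixed and with an optimized scale. We then evaluate the rates in an example and mention some open problems.

## The Predictive Least Squares Criterion

Let $\boldsymbol Z_{t,\gamma}$ consist of the first $t$ rows and the columns $\gamma$ of the design. For $t>|\gamma|$, put
$$h_{t,\gamma}:=1+\boldsymbol z_{t,\gamma}\big(\boldsymbol Z_{t-1,\gamma}^{\mathrm T}\boldsymbol Z_{t-1,\gamma}\big)^{-1}\boldsymbol z_{t,\gamma}^{\mathrm T}.$$
This is the factor by which estimation inflates the variance of $e_{t,\gamma}$. It is large when the past design is nearly singular. For $k\ge2$ we will see that $\Pr[h_{m+1,\gamma^*}>x]\sim c_0x^{-\alpha}$, where
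$$\alpha:=\frac{m+1-k}{2},\qquad c_0:=\frac{(1+1/m)^\alpha}{\alpha\,\mathrm B\big(\alpha,\frac{k-1}2\big)},$$
and $\mathrm B$ is the beta function.

Write $\sigma_\gamma^2:=\mathrm{Var}[y_t\mid\boldsymbol z_{t,\gamma}]$. This equals $\sigma^2$ exactly when $\gamma\supseteq\gamma^*$. When $k=q$, we measure the weakest signal by
$$\Delta:=\min_{\gamma\ne\gamma^*}\sigma_\gamma^2/\sigma^2-1>0,\qquad \omega:=\sqrt{1+\Delta}.$$

**Theorem 1.** *Assume* (1).

*(a) If $k=1$, then $\mathrm{Err}_n(\mathrm{PLS})=n^{-1/2+o(1)}$.*

*(b) If $1<k<q$, then $\mathrm{Err}_n(\mathrm{PLS})\sim c_0\,\mathrm E[W^\alpha]\,(\log n)^{-\alpha}$, where*
$$W:=\max_{\gamma\supsetneq\gamma^*}\frac{\big(e_{m+1,\gamma^*}^2-e_{m+1,\gamma}^2\big)_+}{\sigma^2\,h_{m+1,\gamma^*}\,(|\gamma|-k)}\qquad\text{and}\qquad 0<\mathrm E[W^\alpha]<\infty .$$

*(c) If $k=q$, then $\mathrm{Err}_n(\mathrm{PLS})\sim c_0\,\mathrm E[|N|^{2\alpha}]\,(\Delta n)^{-\alpha}$, where $N$ is standard normal.*

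All proofs are in the appendix.

In (b) and (c), almost every error is caused by the first term of (2). The true subset gains on its supersets only at the speed $\log n$, so one polynomially tailed term can outweigh the rest of the data for a very long time. With the usual choice $m=q$ and one irrelevant covariate, the probability in (b) is of order $1/\log n$. No fixed value of $m$ makes it polynomially small.

## The PLS/SNLS Hybrid Criterion

The rates of the hybrid depend on the scale through $s:=\sigma^2/\lambda^2$.

### Some Covariates Are Irrelevant

**Theorem 2.** *Assume* (1). *If $1<k<q$, then*
$$\mathrm{Err}_n(\mathrm{Hybrid}_\lambda)=n^{-\frac12\min(1,s)+o(1)}.$$
*If $k=1$, then $\mathrm{Err}_n(\mathrm{Hybrid}_\lambda)=n^{-1/2+o(1)}$ for every $\lambda$.*

The reason for the threshold is as follows. The error $e_{t,\gamma^*}$ has tail index $t-k$, while (3) charges about $(t-m)\log|e_{t,\gamma^*}|$ for a large error. These two numbers grow at the same speed, so a nearly singular design adds $x$ to the score with probability roughly $e^{-x}$. The margin to be overcome is $\frac s2\log n$. This mechanism competes with the ordinary chance correlation that also misleads BIC.

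### All Covariates Are Relevant

Let $s_1$ be the unique root in $(0,1)$ of $\Delta x^3=(1-x)(1+x)^2$, and let $s_2:=(\omega+1)/(2\omega)$. Substituting $s_2$ into this equation shows that $s_1<s_2<1$.

**Theorem 3.** *Assume* (1) *and $k=q$. Then $\mathrm{Err}_n(\mathrm{Hybrid}_\lambda)=e^{-nI+o(n)}$, where*
$$I=\begin{cases}\dfrac12\log\Big(1+\dfrac{\Delta s}{1+s}\Big), & s\le s_1,\\[2mm] \log\Big(s+\sqrt{\Delta s(1-s)}\Big), & s_1\le s\le s_2,\\[2mm] \log\dfrac{1+\omega}{2}, & s\ge s_2.\end{cases}$$

In each regime, the rate is attained by samples in which the weakest covariate looks less useful than it is and the early data are also unusual. For $s<s_1$, the early design is nearly singular. For $s>s_2$, one early observation has very high leverage. It pulls the estimate of the true model away from the later data, while the logarithm in (3) makes it almost free for the smaller model. For $s_1<s<s_2$, both things happen.

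The table summarizes the rates. The BIC column is given for comparison and follows from the classical distribution of the sample multiple correlation coefficient (Anderson 2003, Chapter 4).

| | PLS | Hybrid | BIC |
|---|---|---|---|
| $k=1$ | $n^{-1/2+o(1)}$ | $n^{-1/2+o(1)}$ | $n^{-1/2+o(1)}$ |
| $1<k<q$ | $\asymp(\log n)^{-\alpha}$ | $n^{-\min(1,s)/2+o(1)}$ | $n^{-1/2+o(1)}$ |
| $k=q$ | $\asymp n^{-\alpha}$ | $e^{-nI+o(n)}$ | $e^{-n\log\omega+o(n)}$ |

Since $\sqrt\omega<(1+\omega)/2<\omega$, the best exponent of the hybrid in the last row lies strictly between that of BIC and half of it.

### Optimizing the Scale

Määttä and Roos (2016) also suggested the criterion $\mathrm{Opt}(\gamma):=\min_{\lambda>0}\mathrm{Hybrid}_\lambda(\gamma)$ and asked whether it is consistent. The proof of Theorem 2 is locally uniform in $\lambda$, which yields a rate.

**Corollary 4.** *Assume* (1). *If $k<q$, then $\mathrm{Err}_n(\mathrm{Opt})=n^{-1/2+o(1)}$. If $k=q$, then $\mathrm{Err}_n(\mathrm{Opt})=O(e^{-cn})$ for some $c>0$.*

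## Numerical Examples

We evaluate the formulas for $m=q=10$, $\sigma^2=4$, and the three scales used by Määttä and Roos (2016). For $k=10$ we take $\Delta=3$. These numbers are not simulation results.

| Criterion | Power of $1/n$, for $1<k<10$ | Exponential rate, for $k=10$ |
|---|---|---|
| PLS | 0 | 0 |
| Hybrid, $\lambda^2=100$ | 0.02 | 0.055 |
| Hybrid, $\lambda^2\in\{0.01,1\}$ | 0.5 | 0.405 |
| BIC | 0.5 | 0.693 |

For $k=10$, Theorem 1(c) gives about $1.95\,(\Delta n)^{-1/2}$, which is still 8% at $n=200$.

## Discussion and Open Problems

When $k\ge2$, the $t$-distribution improves the error probability from logarithmic to polynomial, or from polynomial to exponential. The probability that PLS and the hybrid disagree is then asymptotic to $\mathrm{Err}_n(\mathrm{PLS})$, so their equivalence can set in logarithmically slowly. The scale parameter also keeps its influence. For $1<k<q$, every overestimate of $\sigma$ lowers the exponent.

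Määttä and Roos (2016) found that PLS does well for $k=1$ and worst for $k=q$, which agrees with our results. The comparison is only qualitative, since they used Laplace noise and reported ranks. Their experiments also show that a very small $\lambda$ is harmful at moderate $n$, and exponents do not detect this.

Our proofs use Gaussianity of both the design and the noise, and we do not claim the same exponents for other distributions. The lower-order factors in Theorems 2 and 3, and the exact exponent of $\mathrm{Opt}$ for $k=q$, remain open.

## Appendix: Proofs of Theorems

Dividing $y_t$ and $\lambda$ by $\sigma$, we assume $\sigma=1$. Put $\ell=\lambda^2=1/s$, $L=\log n$, and $J(x)=x-1-\log x$. We write $\nu$ for $\nu_t$ and use the subscript $*$ for $\gamma^*$. Sums over $t$ run from $m+2$ to $n$ unless indicated. An event is *negligible* if its probability is $O(1/n)$. Constants $C$ do not depend on $n$ or $t$, and $\Lambda=[\ell_0,\ell_1]$ is any compact interval in $(0,\infty)$.

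For fixed $\ell$, the hybrid minimizes
$$F_\gamma:=\sum_tf_t(e_{t,\gamma}^2),\qquad f_t(v):=\ell(\nu+1)\log\Big(1+\frac v{\ell\nu}\Big).$$
The derivative $f_t'(v)=(\nu+1)/(\nu+v/\ell)$ increases with $\ell$. For $v\ge0$,
$$f_t(v)\ge v-\frac{v^2}{2\ell\nu},\qquad 0<f_t'(v)\le1+\frac1\nu,\qquad|f_t'(v)-1|\le\frac{1+v/\ell}{\nu}. \tag{4}$$
For $h\ge1$, bounding the logarithm by its tangent at $h(\nu+1)/\nu$ gives
$$f_t(hv)\le v+\ell\,\psi_t(h),\qquad\psi_t(h):=\nu J(1/h)+\log h+\frac1\nu\le(t-m)\log h+1. \tag{5}$$
The function $\psi_t$ is increasing on $[1,\infty)$.

The first lemma collects classical facts about the recursive residuals $w_{t,\gamma}:=e_{t,\gamma}/\sqrt{h_{t,\gamma}}$ of Brown, Durbin, and Evans (1975). As in Breiman and Freedman (1983), we use the fact that under a Gaussian design every submodel is a Gaussian linear model. RSS denotes the residual sum of squares.

**Lemma 5.** *Let $p=|\gamma|$.*

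*(a) The $w_{t,\gamma}$, $t>p$, are i.i.d. $\mathcal N(0,\sigma_\gamma^2)$, and $\sum_{t=p+1}^nw_{t,\gamma}^2=\mathrm{RSS}_{n,\gamma}$. They are independent of the columns $\gamma$, and of the whole design if $\gamma\supseteq\gamma^*$.*

*(b) Let $\gamma'$ be $\gamma$ with $r$ columns added. Let $a_t=w_{t,\gamma}$, and let $u_t$ be the row of recursive residuals of the added columns on the columns $\gamma$. The pairs $(u_t,a_t)$, $t>p$, are i.i.d. centered Gaussian and independent of the columns $\gamma$. Their covariance is that of the added covariates and $y_t$ given $\boldsymbol z_{t,\gamma}$. Put $R_t=\sum_{i=p+1}^tu_i^{\mathrm T}u_i$, and let $\widehat g_t$ minimize $\sum_{i=p+1}^t(a_i-u_ig)^2$. The minimum is $\mathrm{RSS}_{t,\gamma'}$, and for $t>p+r$,*
$$e_{t,\gamma'}=\sqrt{h_{t,\gamma}}\,(a_t-u_t\widehat g_{t-1}),\qquad h_{t,\gamma'}=h_{t,\gamma}\frac{\det R_t}{\det R_{t-1}}. \tag{6}$$

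*(c) The $h_{t,\gamma}$, $t>p$, are independent. We have $h_{t,\gamma}=t/((t-1)B_t)$ with $B_t\sim\mathrm{Beta}(\frac{t-p}2,\frac{p-1}2)$, where $B_t=1$ if $p=1$.*

*Proof.* The response and the other covariates are linear functions of $\boldsymbol z_{t,\gamma}$ plus centered Gaussian terms independent of it. The recursive residuals of a vector are its coordinates in an orthonormal basis of the orthogonal complement of the columns $\gamma$, and this basis depends only on those columns. This gives (a) and the law of $(u_t,a_t)$. It also identifies the minimum in (b), and shows that $\widehat g_t$ is the part of $\widehat{\boldsymbol\beta}_t^{(\gamma')}$ belonging to the added columns.

Subtracting the fitted contribution of those columns from the response and predicting with $\gamma$ gives the first identity in (6). For the second, $h_{t,\gamma}$ is a ratio of consecutive Gram determinants, and the Gram determinant of $\gamma'$ is that of $\gamma$ times $\det R_t$.

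Finally, $h_{t,\{1\}}=t/(t-1)$. For $r=1$, the ratios $R_{t-1}/R_t$ are independent $\mathrm{Beta}(\frac{t-p-1}2,\frac12)$ variables. Part (c) follows by induction on $p$, since the product of independent $\mathrm{Beta}(x,x')$ and $\mathrm{Beta}(x+x',x'')$ variables is $\mathrm{Beta}(x,x'+x'')$. □

We record some consequences of (c). If $B\sim\mathrm{Beta}(x,x')$ and $0<\kappa<1$, then $\mathrm E[B^{-\kappa x}]=\mathrm B((1-\kappa)x,x')/\mathrm B(x,x')$, which tends to $(1-\kappa)^{-x'}$ as $x\to\infty$. Hence
$$\sup_{t>m}\mathrm E\big[h_{t,\gamma}^{\kappa(t-m)/2}\big]<\infty\qquad(0<\kappa<1). \tag{7}$$
As $t\to\infty$, for every fixed $j\ge1$,
$$\mathrm E[h_{t,\gamma}]=1+p/t+O(t^{-2}),\qquad\|h_{t,\gamma}-1\|_j=O(1/t). \tag{8}$$
For each $t$, the moments of $h_{t,\gamma}$ of order below $(t-p)/2$ are finite. If $p\ge2$, its tail is asymptotic to a constant times $x^{-(t-p)/2}$. For $h_{m+1,*}$ this constant is $c_0$.

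**Lemma 6.** *For every $\gamma$ and $\delta>0$, the probability that $\sup_{\ell\in\Lambda}|F_\gamma/n-\sigma_\gamma^2|>\delta$ is exponentially small in $n$.*

*Proof.* By monotonicity it suffices to treat $\ell_0$ and $\ell_1$. The summands $f_t(h_{t,\gamma}w_{t,\gamma}^2)$ are independent and non-negative. By (5) and (7), they have a uniformly bounded exponential moment. They converge in distribution to $\sigma_\gamma^2\chi_1^2$, so their means tend to $\sigma_\gamma^2$. Bernstein's inequality applies. □

Following Wei (1992), we separate a penalty from each score:
$$V_\gamma:=\sum_t(h_{t,\gamma}-1)w_{t,\gamma}^2,\qquad P_\gamma:=\sum_tP_{t,\gamma},\qquad P_{t,\gamma}:=f_t(e_{t,\gamma}^2)-f_t(w_{t,\gamma}^2).$$
The term $P_{t,\gamma}$ is non-negative and increases with $\ell$. It is at most $\bar P_{t,\gamma}:=(1+1/\nu)(h_{t,\gamma}-1)w_{t,\gamma}^2$.

**Lemma 7.** *Let $p_\gamma=|\gamma|\sigma_\gamma^2$ and $\delta>0$.*

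*(a) Both $V_\gamma/L$ and $P_\gamma/L$ tend to $p_\gamma$ in probability. The event that either is below $p_\gamma-\delta$ is negligible.*

*(b) If $0<j<(m+2-|\gamma|)/2$, then $\sup_n\mathrm E|V_\gamma-p_\gamma L|^j<\infty$.*

*(c) For all small $\eta>0$, the event $\sum_t\bar P_{t,\gamma}\mathbf 1\{h_{t,\gamma}\le1+\eta\}>(p_\gamma+\delta)L$ is negligible.*

*Proof.* Let $X_t$ be any one of $(h_{t,\gamma}-1)w_{t,\gamma}^2$, $P_{t,\gamma}$ and $\bar P_{t,\gamma}$. The $X_t$ are independent and non-negative. By (4) and (8), $\mathrm E[X_t]=p_\gamma/t+O(t^{-2})$ and $\|X_t\|_j=O(1/t)$ for large $t$. By the Marcinkiewicz–Zygmund inequality, the centered sums over large $t$ are bounded in any given $L^j$. The finitely many other terms are almost surely finite and have the moments required in (b). This proves (b) and the convergence in (a).

For every $\theta>0$, we have $\mathrm E[e^{-\theta X_t}]\le1-\theta p_\gamma/t+O(t^{-2})$. The lower tail in (a) therefore has probability $O(n^{-\theta\delta})$, and we take $\theta=1/\delta$.

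In (c) the summands are at most $2\eta w_{t,\gamma}^2$. Take $\theta=1/(16\eta\sigma_\gamma^2)$ and use $e^x\le1+x+x^2e^x$ for $x\ge0$. The moment generating functions of the summands at $\theta$ are finite and at most $1+\theta p_\gamma/t+O(t^{-2})$. The probability is again $O(n^{-\theta\delta})$. □

Now let $\gamma\supsetneq\gamma^*$ and $r=|\gamma|-k$. Write $a_t=w_{t,*}$, $b_t=w_{t,\gamma}$, $h_t=h_{t,*}$, and $Q_t=\mathrm{RSS}_{t,*}-\mathrm{RSS}_{t,\gamma}$. Then $Q_n\sim\chi_r^2$, and $Q_n$, $(b_t)_{t\le n}$ and the design are mutually independent. Since $\sum_t(a_t^2-b_t^2)=Q_n-Q_{m+1}$,
$$D_\gamma:=\sum_t(e_{t,\gamma}^2-e_{t,*}^2)=V_\gamma-V_*-Q_n+Q_{m+1}, \tag{9}$$
$$F_\gamma-F_*=P_\gamma-P_*-Q_n+Q_{m+1}+\sum_t\rho_t, \tag{10}$$
where $\rho_t:=[f_t(b_t^2)-b_t^2]-[f_t(a_t^2)-a_t^2]$. Put $M_t=\max(a_t^2,b_t^2)$.

**Lemma 8.** *There is a constant $C$ such that, outside a negligible event, for all $\ell\in\Lambda$ and all $\mathcal T\subseteq\{m+2,\dots,n\}$,*
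$$\sum_{t\in\mathcal T}|\rho_t|\le C\sqrt L\,\Big(\sum_{t\in\mathcal T}\frac{1+M_t^3}{t^2}\Big)^{1/2}.$$
*Moreover, $D_\gamma/L$ and $(F_\gamma-F_*)/L$ tend to $r$ in probability.*

*Proof.* By (4), $|\rho_t|\le C(1+M_t)^{3/2}|a_t-b_t|/t$. By the Cauchy–Schwarz inequality, it suffices to show that $\sum_t(a_t-b_t)^2\le CL$ outside a negligible event.

Given the design, the vector $(a_t-b_t)_t$ is centered Gaussian, and its covariance has operator norm at most 4. By (6), the correlation of $a_t$ and $b_t$ is $(h_t/h_{t,\gamma})^{1/2}$. The trace of the covariance is thus $\sum_t2(1-(h_t/h_{t,\gamma})^{1/2})\le\sum_t\log h_{t,\gamma}$. Therefore
$$\mathrm E\exp\Big(\tfrac1{16}\sum_t(a_t-b_t)^2\Big)\le\prod_t\mathrm E\big[h_{t,\gamma}^{1/8}\big]=O(n^{q}),$$
and Markov's inequality gives the bound.

The series $\sum_t(1+M_t^3)/t^2$ has bounded mean. The limits now follow from (9), (10) and Lemma 7(a). □

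**Lemma 9.** *Let $k<q$ and $r=1$. With probability at least $n^{-1/2-o(1)}$, we have both $\mathrm{PLS}(\gamma)<\mathrm{PLS}(\gamma^*)$ and $F_\gamma<F_*$ for all $\ell\in\Lambda$.*

*Proof.* Apply Lemma 5(b) to $\gamma^*\subset\gamma$. Then $Q_n=\xi^2$, where $\xi=\widehat g_n\sqrt{R_n}$ is standard normal. It is independent of the design, the residuals $a_t'=a_t-u_t\xi/\sqrt{R_n}$, and the $b_t$, $t\le n$.

Fix $0<\delta<1/4$ and condition on $(1+4\delta)L\le\xi^2\le2L$. This event has probability $n^{-(1+4\delta)/2+o(1)}$, so negligible events have conditional probability tending to zero. Thus, with conditional probability tending to one, $P_*$ and $V_*$ are at least $(k-\delta)L$, and the bound of Lemma 8 holds. By independence from $\xi$, we may also assume that $P_\gamma$ and $V_\gamma$ are at most $(k+1+\delta)L$, and that $\max_t|a_t-a_t'|\le1$. Monotonicity makes these statements uniform in $\ell\in\Lambda$.

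Given the design, each $a_t'$ is centered Gaussian with variance at most 1. Hence $\sum_t(1+M_t^3)/t^2$ and $Q_{m+1}\le\sum_{t=k+1}^{m+1}a_t^2$ are bounded in conditional probability, as is $e_{m+1,\gamma}^2$. By (9) and (10), both score differences are at most $-2\delta L+O_P(\sqrt L)$. Let $\delta\to0$. □

*Proof of Theorem 1.* *(a)* The lower bound is Lemma 9. For the upper bound, every competitor $\gamma$ contains $\gamma^*$, and $h_t=t/(t-1)$. Hence
$$\mathrm{PLS}(\gamma)-\mathrm{PLS}(\gamma^*)\ge V_\gamma-Q_n-\sum_{t=m+1}^n\frac{a_t^2}{t-1}.$$
Fix $0<\delta<1/4$. By Lemma 7, there is a fixed $T>m$ such that, outside a negligible event, $V_\gamma\ge(r+1-\delta)L$ and $\sum_{t=T+1}^na_t^2/(t-1)\le(1+\delta)L$.

We have $Q_n=\|\Pi a\|^2$, where $a=(a_2,\dots,a_n)$ and $\Pi$ projects onto the $r$ columns formed by the $u_t$. The matrix $\Pi$ is independent of $a$, and $\mathrm E[\Pi_{tt}]=r/(n-1)$. So the event $\sum_{t\le T}\Pi_{tt}>\delta^2$ is negligible. Split $a=a'+a''$, where $a'$ holds the coordinates $t\le T$. Outside this event $\|\Pi a'\|\le\delta\|a'\|$, and since $m\ge2$,
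$$Q_n+\sum_{t=m+1}^T\frac{a_t^2}{t-1}\le(1+\delta)\big(\|\Pi a''\|^2+\|a'\|^2\big).$$
The last bracket is stochastically at most $\chi^2_{r+T}$. An error requires it to be at least $(r-2\delta)L/(1+\delta)$. Let $\delta\to0$.

*(b)* Suppose first that $\gamma\not\supseteq\gamma^*$. We have $\mathrm{PLS}(\gamma)\ge\sum_tw_{t,\gamma}^2$ and $\mathrm{PLS}(\gamma^*)=e_{m+1,*}^2+V_*+\sum_ta_t^2$. Chi-square concentration and Markov's inequality show that $\mathrm{PLS}(\gamma)\le\mathrm{PLS}(\gamma^*)$ has probability $O(n^{-c})$ for some $c>0$.

For $\gamma\supsetneq\gamma^*$, use (9). Lemma 7(a) for $V_\gamma$, Lemma 7(b) for $V_*$ with $j=\alpha+1/4$, and the chi-square tail of $Q_n$ give
$$\Pr[D_\gamma<(1-\delta)rL]=o(L^{-\alpha}).$$
Let $\mathcal E_n$ be the event that $D_\gamma\le(1+\delta)(|\gamma|-k)L$ for all $\gamma\supsetneq\gamma^*$. By Lemma 8, $\Pr[\mathcal E_n]\to1$. By the definition of $W$,
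$$\Pr[h_{m+1}W>(1+\delta)L,\ \mathcal E_n]\le\mathrm{Err}_n(\mathrm{PLS})\le\Pr[h_{m+1}W\ge(1-\delta)L]+o(L^{-\alpha}).$$

By (6), $W$ is a function of the pairs $(u_t,a_t)$, where $u_t$ covers all columns outside $\gamma^*$. Hence $h_{m+1}$ is independent of $(W,\mathcal E_n)$. Also $W\le a_{m+1}^2$. We have $\Pr[W>0]>0$, because $a_{m+1}$ is a Gaussian variable independent of $u_{m+1}\widehat g_m$, which is almost surely non-zero.

Now condition on $(W,\mathcal E_n)$, as in the lemma of Breiman (1965). Since $x^\alpha\Pr[h_{m+1}>x]$ is bounded and tends to $c_0$, dominated convergence shows that the two bounds are asymptotic to $c_0\mathrm E[W^\alpha]((1\pm\delta)L)^{-\alpha}$. Let $\delta\to0$.

*(c)* Every competitor has $|\gamma|<k$, so $e_{m+1,\gamma}^2$ has a finite moment of order $\alpha+1/4$. By Lemma 7(b) and chi-square concentration, outside an event of probability $o(n^{-\alpha})$ we have
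$$|\mathrm{PLS}(\gamma)-n\sigma_\gamma^2|\le\delta n\quad(\gamma\ne\gamma^*),\qquad|\mathrm{PLS}(\gamma^*)-e_{m+1,*}^2-n|\le\delta n.$$
Up to $o(n^{-\alpha})$, the error probability thus lies between the two values $\Pr[h_{m+1}a_{m+1}^2\ge(\Delta\pm2\delta)n]$. We conclude as in (b). □

*Proof of Theorem 2.* *Upper bound.* Subsets $\gamma\not\supseteq\gamma^*$ are handled by Lemma 6. Let $\gamma\supsetneq\gamma^*$. Take any $0<\theta<\min(1,1/\ell_1)$, or any $0<\theta<1$ if $k=1$. We prove that
$$\Pr[F_\gamma\le F_*\text{ for some }\ell\in\Lambda]\le n^{-\theta/2+o(1)}. \tag{11}$$
The upper bound then follows with $\Lambda=\{\ell\}$.

Fix a small $\delta>0$. For $\eta>0$, define the set of exceptional times
$$S:=\{m+2\le t\le n:\ h_t>1+\eta\ \text{ or }\ M_t>\eta t\}.$$
We first show that $S$ is small. The product $\prod_t\mathrm E\exp(\frac14a_t^2\mathbf 1\{a_t^2>t^{1/4}\})$ is bounded in $n$, and likewise for $b_t$. So, outside a negligible event,
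$$\sum_tM_t\mathbf 1\{M_t>t^{1/4}\}\le8L. \tag{12}$$
By (7), $\Pr[h_t>1+\eta]\le Ce^{-2ct}$ for some $c=c(\eta)>0$. Hence $\mathrm E\exp(c\sum_tt\,\mathbf 1\{h_t>1+\eta\})$ is bounded. Together with (12), this gives $\sum_{t\in S}t\le C_\eta L$ outside a negligible event. Let $\mathcal S_n$ be the family of sets of times that satisfy this inequality. Each has $O(\sqrt L)$ elements, all at most $C_\eta L$. Thus $|\mathcal S_n|=n^{o(1)}$.

For $t\notin S$, we have $M_t^3/t^2\le t^{-5/4}+\eta^2M_t\mathbf 1\{M_t>t^{1/4}\}$. Lemma 8 and (12) give $\sum_{t\notin S}|\rho_t|\le C(\sqrt L+\eta L)$, with $C$ independent of $\eta$. By this and Lemma 7, we can fix $\eta$ so that, outside a negligible event and for all $\ell\in\Lambda$,
$$\sum_{t\notin S}|\rho_t|\le\delta L,\qquad\sum_{t\notin S}P_{t,*}\le(k+\delta)L,\qquad P_\gamma\ge(k+r-\delta)L.$$

Now write $F_*-F_\gamma=\sum_t[f_t(h_ta_t^2)-f_t(b_t^2)]-P_\gamma$. For $t\notin S$, the bracket equals $a_t^2-b_t^2+P_{t,*}-\rho_t$. For $t\in S$, it is at most $a_t^2+\ell_1(t-m)\log h_t+\ell_1$ by (5). Therefore
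$$F_*-F_\gamma\le Y(S)-(r-3\delta)L,\qquad Y(S):=Q_n+\sum_{t\in S}\big[b_t^2+\ell_1(t-m)\log h_t+\ell_1\big].$$
For a deterministic $S_0\in\mathcal S_n$, the variables $Q_n$, $b_t$ and $h_t$ in $Y(S_0)$ are independent. Using $\theta<1$ and (7) with $\kappa=\theta\ell_1$, we get
$$\mathrm E[e^{\theta Y(S_0)/2}]\le C^{1+|S_0|}=n^{o(1)}.$$
If $k=1$, then $(t-m)\log h_t\le1$ and (7) is not needed. Markov's inequality and a union bound over $\mathcal S_n$ bound the probability in (11) by $n^{-\theta(r-3\delta)/2+o(1)}+O(1/n)$. Letting $\delta\to0$ proves (11).

*Lower bound.* Lemma 9 gives the bound $n^{-1/2-o(1)}$. It remains to obtain $n^{-s/2-o(1)}$ when $k\ge2$. Take $r=1$, apply Lemma 5(b) to $\gamma^*\subset\gamma$, and fix $\tau\ge m+2$. Put
$$Y_n:=\sum_{t<\tau}f_t(e_{t,\gamma}^2)+\sum_{t>\tau}\big[f_t(e_{t,\gamma}^2)-f_t(e_{t,*}^2)\big],\qquad\mathcal E:=\{|u_\tau\widehat g_\tau|\ge2,\ R_\tau\le2R_{\tau-1}\}.$$
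We have $\Pr[\mathcal E]>0$, and $Y_n/L\to1$ in probability by Lemma 8. The pair $(Y_n,\mathcal E)$ is determined by $(h_t)_{t\ne\tau}$, $(u_t)$, $(b_t)_{t<\tau}$, $\widehat g_\tau$ and $(a_t)_{t>\tau}$. Given the design, $b_\tau$ is standard normal and independent of the last three. Hence $h_\tau$, $b_\tau$ and $(Y_n,\mathcal E)$ are mutually independent.

Define $x$ by $\ell(\tau-m)\log x=(1+2\delta)L$, and consider the event
$$\mathcal E\cap\{Y_n\le(1+\delta)L\}\cap\{x\le h_\tau\le2x\}\cap\{|b_\tau|\le x^{-1/2}\}.$$
For large $n$, its probability is at least a constant times $x^{-(\tau-k+1)/2}$. On it we have $|a_\tau|\ge1$, because $a_\tau=u_\tau\widehat g_\tau+(R_{\tau-1}/R_\tau)^{1/2}b_\tau$. So $e_{\tau,*}^2\ge x$, while $e_{\tau,\gamma}^2=h_\tau(R_\tau/R_{\tau-1})b_\tau^2\le4$. Consequently
$$F_\gamma-F_*\le Y_n+f_\tau(4)-f_\tau(x)\le-\delta L+O(1)<0.$$
The error probability is thus at least a constant times $n^{-(1+2\delta)s(\tau-k+1)/(2(\tau-m))}$. Let $\delta\to0$ and $\tau\to\infty$. □

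*Proof of Theorem 3.* We prove a family of upper bounds and a family of lower bounds, and then choose the parameters so that they meet.

*Upper bounds.* Let $\gamma\subsetneq\gamma^*$, $p=|\gamma|$, and $d=(\sigma_\gamma^2-1)^{1/2}$. The predictions of $\gamma^*$ are unchanged by an invertible linear transformation of the columns outside $\gamma$. We may therefore assume that one of these columns is proportional to $\sum_{j\notin\gamma}\beta_jz_{t,j}$. Let $\gamma'$ be $\gamma$ with that column added. After scaling the column, Lemma 5(b) gives pairs $(u_t,a_t)$ with $a_t=w_{t,\gamma}$, such that $u_t$ and $a_t-du_t$ are independent and standard normal.

By (6), $h_{t,*}=h_t'R_t/R_{t-1}$, where $h_t'=h_{t,\gamma}h_{t,*}/h_{t,\gamma'}\ge1$. The sequence $(h_t')$ is independent of all the pairs $(u_t,a_t)$. Indeed, $h_{t,\gamma}$ depends only on the columns $\gamma$. The ratio $h_{t,*}/h_{t,\gamma'}$ depends only on the recursive residuals of the remaining columns on $\gamma'$, and these are independent of the columns $\gamma'$ and the noise.

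Choose $\theta$ and $g$ with
$$0<\theta<s,\qquad\theta\big(1+(d-g)^2\big)<1, \tag{13}$$
and put $\kappa=\theta\ell<1$. We have $F_\gamma\ge\sum_tf_t(a_t^2)$ and $\sum_tw_{t,*}^2\le\mathrm{RSS}_{n,\gamma'}\le\sum_{t=p+1}^n(a_t-gu_t)^2$. By (5) and Markov's inequality,
$$\Pr[F_\gamma\le F_*]\le\mathrm E\exp\Big(\frac\theta2\sum_{t=p+1}^n(a_t-gu_t)^2-\frac\theta2\sum_tf_t(a_t^2)+\frac\kappa2\sum_t\psi_t(h_{t,*})\Big). \tag{14}$$

We use the usual representation of a $t$-density as a scale mixture. For $t\ge m+2$, let $\widetilde G_t$ be independent gamma variables with shape $\kappa(\nu+1)/2$ and rate $\kappa\nu/2$, independent of the data. With $G_t=\min(\widetilde G_t,1)$,
$$e^{-\theta f_t(v)/2}=\mathrm E\big[e^{-\theta\widetilde G_tv/2}\big]\le\mathrm E\big[e^{-\theta G_tv/2}\big].$$
Put $G_t=0$ for $p<t\le m+1$. For $0\le G\le1$, define the quadratic form
$$K_G(u,a):=u^2+(a-du)^2-\theta(a-gu)^2+G\theta a^2.$$
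Direct calculation gives
$$\det K_0=1-\theta-\theta(d-g)^2,\qquad D:=\det K_1=1+2\theta dg-\theta(1+\theta)g^2. \tag{15}$$
By (13), $K_0$ is positive definite, so $K_0\ge cK_1$ for some $c\in(0,1)$. With $G':=c+(1-c)G$, we get $G'K_1\le K_G\le K_1$.

Condition on the $G_t$, and absorb the quadratic terms of (14) into the density of $(u_t,a_t)$. This gives a factor $(\det K_{G_t})^{-1/2}\le D^{-1/2}/G_t'$ for each $t$. The pairs become independent centered Gaussian vectors with precision $K_{G_t}$. The variance of $u_t$ now lies between $v$ and $v/G_t'$, where $v$ is its variance under the precision $K_1$.

Let $\widetilde R_t$ be the partial sums of squares of the standardized $u_t$, and put $H_t=h_t'\widetilde R_t/\widetilde R_{t-1}$. The variance bounds imply
$$h_t'\frac{R_t}{R_{t-1}}\le h_t'\Big(1+\frac{\widetilde R_t/\widetilde R_{t-1}-1}{G_t'}\Big)\le1+\frac{H_t-1}{G_t'}.$$
The sequence $(H_t)$ is independent of $(G_t)$ and has the original law of $(h_{t,*})$, so its terms are independent. Thus (14) is at most
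$$C\,D^{-n/2}\prod_t\mathrm E[X_t],\qquad X_t:=\frac1{G_t'}\exp\Big(\frac\kappa2\,\psi_t\Big(1+\frac{H_t-1}{G_t'}\Big)\Big).$$

We claim that each $\mathrm E[X_t]$ is finite and that $\mathrm E[X_t]\to1$. We have $G_t\to1$ in probability, $H_t-1=O_P(1/t)$, and $J(1/h)\le(h-1)^2$. Hence $X_t\to1$ in probability. For uniform integrability, we use the inequality
$$J(1/h)\le\log H+J(x)\qquad\text{for }0<x\le1\le H,\quad h=1+(H-1)/x. \tag{16}$$
To verify it, put $z=x+H-1\in[x,H]$. The left side minus the right side is $\log(z/H)+x(1-z)/z$. If $z\ge1$, both terms are non-positive. If $z<1$, their sum is at most $\log z+1-z\le0$.

By convexity, $J(G_t')\le(1-c)J(G_t)$. So (16) gives
$$X_t\le C\,H_t^{\kappa(t-m)/2}\exp\big((1-c)\kappa\nu J(G_t)/2\big).$$
The variable $\widetilde G_t$ stochastically dominates a gamma variable whose shape and rate are both $\kappa\nu/2$. By the Chernoff bound for its lower tail, $\kappa\nu J(G_t)/2$ is stochastically at most a standard exponential variable. Together with (7), this bounds $(X_t)$ in $L^{1+\delta}$ for some $\delta>0$, which proves the claim. Hence
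$$\Pr[F_\gamma\le F_*]\le D^{-n/2}e^{o(n)}. \tag{17}$$
By continuity in $\theta$, (17) also holds when either upper constraint in (13) is an equality.

*Lower bounds.* Take $\gamma$ with $|\gamma|=q-1$ and $d=\sqrt\Delta$. This is possible because $\sigma_\gamma^2$ cannot increase when columns are added. Now $\gamma'=\gamma^*$. We have $e_{t,\gamma}^2=h_{t,\gamma}a_t^2$ and $e_{t,*}^2=h_{t,\gamma}v_t^2$, where $v_t=a_t-u_t\widehat g_{t-1}$.

Let $A_0,A_1,U>0$ and $g_0,g_1\in\mathbb R$ satisfy
$$U+\Gamma>A_0g_0^2,\qquad\Gamma:=\min_x\big[A_0(g_0-x)^2+A_1(g_1-x)^2\big]. \tag{18}$$
We show that $\Pr[F_\gamma<F_*]\ge e^{-n\Phi/2-o(n)}$, where
$$\Phi:=sU+A_1\big(1+(g_1-d)^2\big)+J(A_0)+A_0(g_0-d)^2. \tag{19}$$

Fix $\tau\ge m+2$, and define $\delta_n$ by $2\ell(\tau-m)\log(1/\delta_n)=Un$. Condition on the event that
$$\delta_n\le u_t\le2\delta_n,\quad1\le a_t\le2\quad(q\le t<\tau),\qquad|u_\tau-\sqrt{A_1n}|\le1,\quad|a_\tau-g_1\sqrt{A_1n}|\le1.$$
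Its probability is
$$\exp\Big(-\frac n2\Big[sU\frac{\tau-q}{\tau-m}+A_1\big(1+(g_1-d)^2\big)\Big]+o(n)\Big).$$
On this event $\widehat g_{\tau-1}\ge1/(2\delta_n)$. So $|v_\tau|\ge1/\delta_n$ for large $n$, and $f_\tau(e_{\tau,*}^2)\ge Un-O(1)$.

For $t>\tau$, change the law of the pairs so that $u_t\sim\mathcal N(0,A_0)$ and $a_t-g_0u_t$ is an independent standard normal variable. The relative entropy per pair is $\frac12[J(A_0)+A_0(g_0-d)^2]$. By the standard change-of-measure bound, it suffices to show that $F_\gamma<F_*$ with probability tending to one under the new law, and then to let $\tau\to\infty$.

Under the new law, the terms of $F_\gamma$ with $t\le\tau$ sum to $O_P(L)$. By (4) and (8), it follows that $F_\gamma\le n(1+A_0g_0^2)+o_P(n)$.

For $F_*$, note that $\max_{\tau\le t\le n}\widehat g_t^{\,2}\le\sum_{i=q}^na_i^2/R_\tau=O_P(1)$. Hence $\sum_{t>\tau}v_t^4/\nu_t=O_P(L)$. Since $e_{t,*}^2\ge v_t^2\ge w_{t,*}^2$, (4) gives
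$$\sum_{t>\tau}f_t(e_{t,*}^2)\ge\mathrm{RSS}_{n,*}-\mathrm{RSS}_{\tau,*}-O_P(L).$$
The slope $a_\tau/u_\tau$ shows that $\mathrm{RSS}_{\tau,*}=O(1)$. The law of large numbers gives $\mathrm{RSS}_{n,*}/n\to1+\Gamma$. Therefore $F_*-F_\gamma\ge n(U+\Gamma-A_0g_0^2)-o_P(n)$, which proves the lower bound. By continuity, it extends to $A_1,U\ge0$ and to equality in (18).

*Matching the bounds.* Let $d=\sqrt\Delta$, and take
$$\theta=\min(s,s_2),\qquad g=\max\Big\{\frac d{1+\theta},\ d-\sqrt{\frac{1-\theta}\theta}\Big\}.$$
Then $0<g<d$ and $\theta(1+(d-g)^2)\le1$. The first entry is the maximum exactly when $\theta\le s_1$, and then (15) gives $D=1+\Delta\theta/(1+\theta)$. Otherwise $\det K_0=0$ and $D=\big(\theta+\sqrt{\Delta\theta(1-\theta)}\big)^2$, which equals $((1+\omega)/2)^2$ at $\theta=s_2$. In every case $D=e^{2I}$.

For a competitor with a larger $d$, increase $g$ by the same amount. This preserves the constraints. It also increases $D$, whose derivative along the shift is $2\theta(d-\theta g)>0$. Summing (17) over the competitors gives $\mathrm{Err}_n(\mathrm{Hybrid}_\lambda)\le e^{-nI+o(n)}$.

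For the lower bound, take
$$g_0=d-\theta g,\qquad g_1=\frac{g_0}{1-\theta},\qquad A_0=\frac1D,\qquad A_1=A_0\frac{g-g_0}{g_1-g},\qquad U=A_0g_0^2-\Gamma.$$
We have $g-g_0=(1+\theta)g-d\ge0$ and $g_1-g=(d-g)/(1-\theta)>0$. So $A_1\ge0$, and $A_1>0$ only if $\det K_0=0$. The minimum in (18) is attained at $x=g$. This gives
$$\Gamma=A_0(g-g_0)(g_1-g_0),\qquad U=A_0g_1(d-2\theta g).$$
If $\theta\le s_1$, then $d-2\theta g=(1-\theta)g>0$. Otherwise $d-2\theta g=2\sqrt{\theta(1-\theta)}-(2\theta-1)d$, which is non-negative for $\theta\le s_2$ and zero at $s_2$. Thus $U\ge0$ and $(s-\theta)U=0$.

Finally, completing the squares gives $K_1(1,g_0)=D$ and $K_0(1,g_1)=\det K_0/(1-\theta)$. These identities yield
$$J(A_0)+A_0(g_0-d)^2=\log D+\theta A_0(g_0-g)^2-\theta A_0g_0^2,$$
$$A_1\big(1+(g_1-d)^2\big)=\theta A_1(g_1-g)^2.$$
Substituting them into (19), we obtain $\Phi=\log D+(s-\theta)U=2I$. □

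*Proof of Corollary 4.* Twice the derivative of (3) with respect to $\log\ell$ is
$$n-m-1-\sum_t\frac{(\nu+1)e_{t,\gamma}^2}{\ell\nu+e_{t,\gamma}^2}.$$
Almost surely, this increases strictly from a negative to a positive value. So the minimizer $\widehat\ell_\gamma$ exists and is unique. For fixed $\ell$, the summands are independent, lie in $[0,f_t(e_{t,\gamma}^2)/\ell]$, and converge in distribution to $\sigma_\gamma^2\chi_1^2/\ell$. The argument of Lemma 6, applied at $\ell=\sigma_\gamma^2\pm\delta$, shows that $\Pr[|\widehat\ell_\gamma-\sigma_\gamma^2|>\delta]$ is exponentially small.

If $\mathrm{Opt}(\gamma)\le\mathrm{Opt}(\gamma^*)$, then $F_\gamma\le F_*$ at $\ell=\widehat\ell_\gamma$. For $\gamma\not\supseteq\gamma^*$, this has exponentially small probability by Lemma 6. For $\gamma\supsetneq\gamma^*$, apply (11) with $\Lambda=[1-\delta,1+\delta]$ and let $\delta\to0$. Conversely, if $F_\gamma<F_*$ at $\ell=\widehat\ell_*$, then $\mathrm{Opt}(\gamma)<\mathrm{Opt}(\gamma^*)$. Lemma 9 therefore gives the lower bound for $k<q$. □
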